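\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\title{Bernstein Inequalities with the Exact Variance for the Missing Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deviations of the \emph{missing mass} $Y$ of $n$ independent draws from an arbitrary
discrete distribution. For every $n$ and every $0<\eps<1$, we prove that a one-sided deviation of size
$\eps$ from the mean has probability at most $\exp\big(-\eps^2/(2\Var Y+K\eps/n)\big)$, where
$K=4+\frac23\ln(1/\eps)$ for the upper tail and $K=3$ for the lower tail. Earlier inequalities use
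variance proxies that can exceed $\Var Y$ by an unbounded factor. The constants $2$ and $\frac23$ are
optimal, and the exponent is asymptotically exact along every sequence of distributions for which it
diverges and the variance term dominates. We also show that the distribution-free exponent of order
$n\eps/\ln(1/\eps)$ stated by \citet{KH} is false in general. It holds, with a better constant, when
$n\Var Y\le\eps\ln(e/\eps)$.
\end{abstract}

\section{INTRODUCTION}

The missing mass of a sample is the probability that one more draw produces an outcome not seen so far.
It measures how much of a population the data leave undescribed, and so it enters density estimation,
species sampling and the analysis of generalization.

The missing mass $Y$ is itself random, and one wants to know how far it can be from its mean. For a sum
of bounded independent terms, the standard answer is Bernstein's inequality. Its exponent has the form
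\begin{equation}\label{eq:form}
\frac{\eps^2}{2\sigma^2+b\eps},
\end{equation}
where $\eps$ is the deviation size, $\sigma^2$ is the variance of the sum and $b$ reflects the size of
the terms. The terms of the missing mass are dependent and can have any size, so this inequality does
not apply to it as it stands.

The first concentration bounds for $Y$ are due to \citet{MS}. For a sample of size $n$, \citet{MO}
obtained the exponent $n\eps^2$ for upper deviations, and \citet{BK} raised the exponent for lower
deviations to about $1.92\,n\eps^2$. \citet{KH} aimed at a Bernstein-like bound and stated a
distribution-free exponent of order $n\eps/\ln(1/\eps)$; their proof was questioned by \citet{Sk20}.
\citet{BBO} proved distribution-dependent bounds whose variance factors have the right order under
regular variation. Refinements were given by \citet{CT} and \citet{Sk20}, and \citet{Mou} gave
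high-probability bounds on the uncentered missing mass. For the uniform distribution, the number of
unseen outcomes is distributed as a sum of independent Bernoulli variables \citep{VM}, and Bernstein's
inequality does apply. For general distributions we know of no earlier bound of the form
\eqref{eq:form} with the true variance and with $b$ of order $1/n$ up to logarithms.

This paper proves such a bound for both tails, for every distribution and every sample size. It also
determines when the nearly linear exponent of \citet{KH} is available. The method compares $Y$ with a
sum of independent terms that has almost the same variance as $Y$. The comparison loses no constant
factor in the moment generating function.

Section~\ref{sec:prelim} fixes notation and recalls standard tools. Section~\ref{sec:main} explains the
difficulty and states the results. Section~\ref{sec:tools} develops the comparison, and
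Section~\ref{sec:proofs} uses it to prove the results. Section~\ref{sec:concl} sets our bounds against
the existing ones.

\section{PRELIMINARIES}\label{sec:prelim}

Let $w=(w_i)_{i\in\cI}$ be a probability distribution with positive masses on a finite or countable set
of \emph{bins}, and let $X_1,\dots,X_n$ be independent draws from $w$. Let $Y_i$ be the indicator that
bin $i$ is not drawn. We write
\[
Y=\sum_i w_iY_i,\qquad q_i=\E Y_i=(1-w_i)^n,\qquad \mu=\E Y,\qquad \sigma^2=\Var Y .
\]
The proofs use the rescaled quantities
\[
x_i=nw_i,\qquad Z=n(Y-\mu),\qquad V=\Var Z=n^2\sigma^2,\qquad t=n\eps .
\]
Put
\[
\phi(y)=e^y-1-y,\qquad g(y)=\frac{2\phi(y)}{y^2}=2\int_0^1(1-a)e^{ay}\,da .
\]
The function $g$ is increasing and convex, and $g(0)=1$. It satisfies $g(y+y')\le g(y)e^{y'}$ for
$y'\ge0$, and $g(y)\le(1-y/3)^{-1}$ for $0\le y<3$. The inequality $z\le e^{z-1}$ with $z=\tau(1+y)$
gives
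\begin{equation}\label{eq:tangent}
1+y\le e^{\phi(\ln\tau)}\,e^{\tau y}\qquad(\tau>0,\ y\in\mathbb R).
\end{equation}

We use Cantelli's inequality $\PP(\pm Z\ge t)\le V/(V+t^2)$, and the bound
$\PP(|N-n|\ge k)\le2\exp(-k^2/(2n+2k/3))$ for a Poisson variable $N$ with mean $n$; see \citet{BLM}.
The next two results are needed only for Theorem~\ref{thm:exact}.

\begin{theorem*}\textbf{\upshape[Negative Association]} {\upshape\citep{JP,DR}}
If the functions $f_i:\{0,1\}\to[0,\infty)$ are all non-decreasing or all non-increasing, then
$\E\prod_{i\in J}f_i(Y_i)\le\prod_{i\in J}\E f_i(Y_i)$ for every finite $J\subseteq\cI$.
\end{theorem*}

\begin{theorem*}\textbf{\upshape[G\"artner--Ellis]} {\upshape\citep[Section 2.3]{DZ}}
Let $T_n$ be real random variables and let $R_n\to\infty$. If
$R_n^{-1}\ln\E e^{\lambda R_nT_n}\to\lambda^2/2$ for every real $\lambda$, then
$R_n^{-1}\ln\PP(\pm T_n\ge a)\to-a^2/2$ for every $a>0$.
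\end{theorem*}

\section{MOTIVATIONS AND MAIN RESULTS}\label{sec:main}

\subsection{The Obstacles and the Approach}

The main theorems of \citet{KH} assert that, for every distribution, every $0<\eps<1$ and every
$n\ge\lceil\gamma\rceil-1$,
\begin{equation}\label{eq:KH}
\PP\big(\pm(Y-\mu)\ge\eps\big)\le e^{-c(\eps)n\eps},\qquad c(\eps)=\frac{3(\gamma-1)}{5\gamma^2},
\end{equation}
where $\gamma>2$ solves $\gamma-1=2\ln(\gamma/\eps)$. One has $c(\eps)\sim3/(10\ln(1/\eps))$ as
$\eps\to0$. Since $\gamma>3.5$, one also has
\begin{equation}\label{eq:ceps}
\frac1{c(\eps)}>\frac53(\gamma+1)=\frac{10}3\Big(1+\ln\frac\gamma\eps\Big)>7.5+\frac{10}3\ln\frac1\eps .
\end{equation}
The exponent in \eqref{eq:KH} has no variance term, and Corollary~\ref{cor:false} shows that one is
needed. The question is therefore how small the two terms in the denominator of \eqref{eq:form} can be.

There are two obstacles. The first is dependence. The usual argument invokes negative association to
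replace the $Y_i$ by independent copies. The variance factor obtained in this way is at least
\[
\sigma_{\rm ind}^2=\sum_iw_i^2q_i(1-q_i),
\]
which can be far larger than $\sigma^2$. Losses of this kind are discussed by \citet[Example 2]{BBO} and
\citet{Sk21}. The second obstacle is the heterogeneity of the weights, pointed out by \citet{MO}.

For the first obstacle, we give the bins independent Poisson counts and add a multiple of the total
count, chosen to cancel the variance that a random sample size creates. This correction is classical in
limit theorems for multinomial sums \citep{Mor,Hol}, and related exponential estimates for uniform
occupancy appear in \citet{KMPS}. Our contribution is a finite-sample comparison for arbitrary weights
and both tails. For the second obstacle, we treat the bins above and below a threshold of about
$\ln(1/\eps)/n$ separately. A threshold at this level was proposed by \citet{KH}. We use it only in
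estimates and leave the distribution unchanged.

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
For every distribution, every $n\ge1$ and every $0<\eps<1$,
\[
\PP(Y-\mu\ge\eps)\le\exp\left(-\frac{n\eps^2}{2n\sigma^2+\eps\big(4+\frac23\ln\frac1\eps\big)}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every distribution, every $n\ge1$ and every $0<\eps<1$,
\[
\PP(Y-\mu\le-\eps)\le\exp\left(-\frac{n\eps^2}{2n\sigma^2+3\eps}\right).
\]
\end{theorem}

When the variance term dominates, both exponents are asymptotically exact. This requires no regularity
of the distribution.

\begin{theorem}\label{thm:exact}
Let the distribution and $\eps\in(0,1)$ depend on $n$ in any way such that $\sigma>0$,
$\eps/\sigma\to\infty$ and $\eps\ln(e/\eps)=o(n\sigma^2)$. Then, for both signs,
\[
\ln\PP\big(\pm(Y-\mu)\ge\eps\big)=-(1+o(1))\frac{\eps^2}{2\sigma^2}.
\]
\end{theorem}

The linear terms are necessary, and so is the logarithm in the upper tail.

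\begin{theorem}\label{thm:optimal}
Let $A>0$ and $a,C\ge0$. Suppose that
\[
\exp\left(-\frac{n\eps^2}{An\sigma^2+\eps\big(C+a\ln\frac1\eps\big)}\right)
\]
bounds $\PP(Y-\mu\ge\eps)$ for all $n$, all $0<\eps<1$ and all distributions with $\sigma>0$. Then
$A\ge2$ and $a>0$; moreover, $a\ge\frac23$ if $A=2$. If it bounds $\PP(Y-\mu\le-\eps)$ instead, then
$A\ge2$ and $a+C>0$.
\end{theorem}

Our first corollary is free of the distribution.

\begin{corollary}\label{cor:free}
Theorems~\ref{thm:upper} and~\ref{thm:lower} remain true with $2n\sigma^2$ replaced by $0.325+2.7/n$.
\end{corollary}

The other two concern \eqref{eq:KH}.

\begin{corollary}\label{cor:linear}
Let $0<\eps<1$. If $n\sigma^2\le\eps\ln(e/\eps)$, and in particular if $\mu\le\eps$, then
\[
\PP\big(\pm(Y-\mu)\ge\eps\big)\le\exp\left(-\frac{n\eps}{6+\frac83\ln\frac1\eps}\right)<e^{-c(\eps)n\eps}.
\]
\end{corollary}

\begin{corollary}\label{cor:false}
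Along every sequence as in Theorem~\ref{thm:exact}, the bound \eqref{eq:KH} fails for both signs and
all large $n$. An example is the uniform distribution on $n$ bins with $\eps=n^{-1/4}$.
\end{corollary}

\section{POISSON COMPARISON AND SINGLE-BIN BOUNDS}\label{sec:tools}

\subsection{An Independent Sum with the Right Variance}

Let
\[
\beta=\sum_iw_ix_ie^{-x_i}\in(0,1/e].
\]
For $x>0$ and a Poisson variable $N_x$ with mean $x$, define the centered variable
\[
\xi_x=x\big(\mathbf 1_{\{N_x=0\}}-e^{-x}\big)+\beta(N_x-x).
\]
Its variance is $x\nu(x)$, where
\begin{equation}\label{eq:nu}
\nu(x)=\beta^2+xe^{-x}(1-2\beta-e^{-x})=(\beta-xe^{-x})^2+xe^{-x}\big(1-(1+x)e^{-x}\big).
\end{equation}
For real $s$, summing over the values of $N_x$ gives
\begin{equation}\label{eq:psi}
\psi_x(s):=\ln\E e^{s\xi_x}=x\phi(s\beta)-sxe^{-x}+\ln\big(1+(e^{sx}-1)e^{-\tau x}\big),
\qquad\tau=e^{s\beta}.
\end{equation}
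Let $S=\sum_i\xi_{x_i}$, where different bins have independent Poisson counts. Put
\[
\psi(s)=\ln\E e^{sS}=\sum_i\psi_{x_i}(s),\qquad
\bar V=\Var S=\sum_ix_i\nu(x_i)=\sum_ix_i^2e^{-x_i}(1-e^{-x_i})-n\beta^2 .
\]

\begin{lemma}\label{lem:elem}\textbf{\upshape[Elementary Estimates]}
For $0\le y\le n$,
\begin{equation}\label{eq:e1}
0\le e^{-y}-(1-y/n)^n\le\min\Big\{\frac1{en},\ \frac{y^2e^{-y}}n\Big\}.
\end{equation}
Moreover, $m_k=\max_{0\le a\le1}(na)^k(1-a)^{n-1}$ satisfies $m_3\le1.35$ for all $n$, and
$m_1\le0.43$ and $m_2\le0.58$ for $n\ge4$.
\end{lemma}

\begin{proof}
The difference in \eqref{eq:e1} is non-negative and vanishes at $y=0$. At an interior critical point it
equals $ye^{-y}/n$, and at $y=n$ it equals $e^{-n}$. Both are at most $1/(en)$. The other bound follows
from $e^y(1-y/n)^n\ge(1-y^2/n^2)^n\ge1-y^2/n$.

For $j=n-1\ge1$, the maximum defining $m_k$ is attained at $a=k/(j+k)$. Since
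$\ln(1+k/j)\ge k/(j+k/2)$,
\[
m_k=k^k\Big(\frac j{j+k}\Big)^{j+k/2}\Big(\frac{n^2}{j(j+k)}\Big)^{k/2}
\le\Big(\frac ke\Big)^k\Big(\frac{n^2}{j(j+k)}\Big)^{k/2}.
\]
Hence $m_3\le27e^{-3}$ for $n\ge2$, while $m_1\le e^{-1}\sqrt{4/3}$ and $m_2\le\frac{64}{15}e^{-2}$ for
$n\ge4$. For $n=1$ we have $m_3=1$.
\end{proof}

\begin{lemma}\label{lem:var}\textbf{\upshape[Variance]}
For $n\ge4$ we have $V-4\le\bar V\le V+2$. For every $n\ge1$,\footnote{The worst-case value
$n\sigma^2\approx0.477$ reported by \citet{Sk21} is incompatible with \eqref{eq:varbounds}. It already
exceeds the bound $1/e$ that follows from negative correlation alone.}
\begin{equation}\label{eq:varbounds}
n\sigma^2\le\mu\ln\frac1\mu\qquad\text{and}\qquad n\sigma^2\le\frac{13}{80}+\frac{1.35}n .
\end{equation}
\end{lemma}

\begin{proof}
We have $V=\sum_ix_i^2q_i(1-q_i)-\sum_{i\ne j}x_ix_jD_{ij}$, where $D_{ij}=q_iq_j-(1-w_i-w_j)^n$. By the
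mean value theorem,
\[
nw_iw_j(1-w_i-w_j)^{n-1}\le D_{ij}\le nw_iw_j(1-w_i)^{n-1}(1-w_j)^{n-1}.
\]
Let $T$ be the sum of $w_ix_i$ over the bins missed by the first $n-1$ draws. Put
\[
\beta_*=\E T=\sum_iw_ix_i(1-w_i)^{n-1},\qquad V_*=\sum_ix_i^2q_i(1-q_i)-n\beta_*^2 .
\]
The upper bound on $D_{ij}$ gives $V\ge V_*$. The lower bound gives
\[
\sum_{i\ne j}x_ix_jD_{ij}\ge n\E T^2-\sum_iw_ix_i^3(1-w_i)^{n-1}\ge n\beta_*^2-m_3 .
\]
Thus
\begin{equation}\label{eq:Vstar}
V_*\le V\le V_*+1.35 .
\end{equation}

By \eqref{eq:e1}, $\sum_ix_i^2(e^{-x_i}-q_i)\le\sum_iw_ix_i^3e^{-x_i}\le1.35$. The map $y\mapsto y(1-y)$
is $1$-Lipschitz on $[0,1]$, so the sums $\sum_ix_i^2e^{-x_i}(1-e^{-x_i})$ and $\sum_ix_i^2q_i(1-q_i)$
differ by at most $1.35$. The same estimate gives $n(\beta-\beta_*)\le1.35$, and $e^{-x_i}\ge q_i$ gives
$n(\beta_*-\beta)\le m_2$. For $n\ge4$ we have $\beta+\beta_*\le1/e+m_1\le0.8$. Therefore
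\[
\bar V-V_*\le1.35+0.8\cdot0.58<2,\qquad V_*-\bar V\le1.35+0.8\cdot1.35<2.5,
\]
and the first claim follows from \eqref{eq:Vstar}.

Since $D_{ij}\ge0$ and $x_i\le\ln(1/q_i)$, Jensen's inequality gives
$n\sigma^2\le\sum_iw_iq_i\ln(1/q_i)\le\mu\ln(1/\mu)$, with $0\ln(1/0)=0$. Finally,
$\beta_*^2\ge\beta_*/2-1/16$ and $\beta_*\ge\sum_iw_ix_iq_i$, so
\[
\frac{V_*}n\le\frac1{16}+\sup_{0<q\le1/2}\Big(\frac12-q\Big)q\ln\frac1q .
\]
The bound $\ln(1/q)\le\ln6-1+1/(6q)$ shows that this supremum is at most
$\max_q(\frac12-q)(0.792q+\frac16)<\frac1{10}$. Now apply \eqref{eq:Vstar}.
\end{proof}

\subsection{Comparison of Exponential Moments}

\begin{lemma}\label{lem:upcomp}\textbf{\upshape[Upper Comparison]}
For $s\ge0$, we have $\ln\E e^{sZ}\le\psi(s)+s/e$.
\end{lemma}

\begin{proof}
Put $u_i=e^{sx_i}-1\ge0$. Expanding the product over finite sets $J\subseteq\cI$ gives
\begin{equation}\label{eq:expand}
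\E e^{snY}=\E\prod_i(1+u_iY_i)=\sum_J\Big(1-\sum_{i\in J}w_i\Big)^n\prod_{i\in J}u_i .
\end{equation}
Apply \eqref{eq:tangent} with $y=-\sum_{i\in J}w_i$ and $\tau=e^{s\beta}$. The right side of
\eqref{eq:expand} is then at most $e^{n\phi(s\beta)}\prod_i(1+u_ie^{-\tau x_i})$. By \eqref{eq:psi} and
\eqref{eq:e1},
\[
\ln\E e^{sZ}\le\psi(s)+s\sum_ix_i(e^{-x_i}-q_i)\le\psi(s)+s/e .\qedhere
\]
\end{proof}

For $s<0$ the terms of \eqref{eq:expand} alternate in sign and cannot be bounded one by one. We
integrate out the draws successively instead, and restore a product form after each draw.

\begin{lemma}\label{lem:draw}\textbf{\upshape[One Draw]}
Let $0<\tau\le1$ and $f(y)=\min\{e^{\tau y},1+y\}$. For summable $y_i\ge0$ and for $y\ge0$,
\begin{gather}
1+\sum_iy_i\le e^{\phi(\ln\tau)}\prod_if(y_i),\label{eq:f1}\\
1+\tau y\le f(y)\le1+\tau y+\tfrac12\,y\ln f(y).\label{eq:f2}
\end{gather}
\end{lemma}

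\begin{proof}
Let $J$ be the set of indices with $f(y_i)=e^{\tau y_i}$. Then
$1+\sum_iy_i\le(1+\sum_{i\in J}y_i)\prod_{i\notin J}(1+y_i)$. Applying \eqref{eq:tangent} to the first
factor gives \eqref{eq:f1}. The lower bound in \eqref{eq:f2} holds for both terms of the minimum. For
the upper bound, $z=\ln f(y)$ satisfies $0\le z\le\tau y$ and $e^z-1\le y$. By convexity of the
exponential,
\[
f(y)-1-\tau y\le\phi(z)=\int_0^z(e^a-1)\,da\le\tfrac12z(e^z-1)\le\tfrac12yz .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lowcomp}\textbf{\upshape[Lower Comparison]}
For $n\ge4$ and $0<s\le\frac23$,
\[
\ln\E e^{-sZ}\le\psi(-s)+\frac43\Big(\frac se+\frac{s^2}2\Big).
\]
\end{lemma}

\begin{proof}
Take $\tau=e^{-s\beta}\in(0.78,1)$ in Lemma~\ref{lem:draw}. For each bin define the deterministic
sequence
\[
z_{i,0}=e^{-sx_i},\qquad y_{i,k}=w_i\Big(\frac1{z_{i,k}}-1\Big),\qquad z_{i,k+1}=z_{i,k}f(y_{i,k}).
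\]
Since $1\le f(y)\le1+y$, induction gives $z_{i,k}\le z_{i,k+1}\le1$. In particular, all products below
converge to positive limits.

Let $U_m$ be the set of bins unseen after $m$ draws. The next draw removes $i\in U_m$ with probability
$w_i$, and otherwise leaves $U_m$ unchanged. By \eqref{eq:f1},
\[
\E\Big[\prod_{i\in U_{m+1}}z_{i,k}\,\Big|\,U_m\Big]
=\Big(1+\sum_{i\in U_m}y_{i,k}\Big)\prod_{i\in U_m}z_{i,k}
\le e^{\phi(-s\beta)}\prod_{i\in U_m}z_{i,k+1}.
\]
Using this with $m=n-1-k$ for $k=0,\dots,n-1$, we obtain
\begin{equation}\label{eq:iter}
\E e^{-snY}=\E\prod_{i\in U_n}z_{i,0}\le e^{n\phi(-s\beta)}\prod_{i\in\cI}z_{i,n}.
\end{equation}

Fix a bin, drop its index and put $u_k=1-z_k$. Then $z_ky_k=wu_k$, so \eqref{eq:f2} becomes
\[
(1-\tau w)u_k-\frac{wu_k}2\ln\frac{z_{k+1}}{z_k}\le u_{k+1}\le(1-\tau w)u_k .
\]
The right inequality gives $u_k\le(1-\tau w)^ku_0$. We iterate the left inequality and insert this bound
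in the error terms. The logarithms telescope to $\ln(z_n/z_0)\le sx$, and so
\[
u_n\ge(1-\tau w)^nu_0-\tfrac12\,w\,sx\,u_0(1-\tau w)^{n-1}.
\]
Now $u_0\le sx$ and $x^2(1-\tau w)^{n-1}\le m_2/\tau^2\le1$. Together with \eqref{eq:e1}, this yields
\[
u_n\ge u_0e^{-\tau x}-w\Big(\frac se+\frac{s^2}2\Big).
\]
Because $s\le\tau$, we have $u_0e^{-\tau x}\le(1-e^{-\tau x})e^{-\tau x}\le\frac14$. Hence
\[
\ln z_n\le\ln\big(1-(1-e^{-sx})e^{-\tau x}\big)+\frac43\,w\Big(\frac se+\frac{s^2}2\Big).
\]
Sum over the bins and use \eqref{eq:iter}, \eqref{eq:psi} and $n\mu\le\sum_ix_ie^{-x_i}$.
\end{proof}

\subsection{Bounds for a Single Bin}

The next two lemmas hold for every $x>0$, which disposes of heterogeneity. In both proofs we write
$p=e^{-x}$, $\xi=\xi_x$, $N=N_x$ and $\nu=\nu(x)$. Note that $xp<0.15$ for $x\ge3$.

\begin{lemma}\label{lem:upbin}\textbf{\upshape[Upper Single-Bin Bound]}
Let $L\ge3$. If $x\le L$, then
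\begin{equation}\label{eq:excess}
\E\big[e^{\xi_x}\mathbf 1_{\{\xi_x>L\}}\big]\le\tfrac12xe^{-L}.
\end{equation}
If $0<s\le\frac12$ and $sL\le3$, then for every $x>0$,
\begin{equation}\label{eq:upbin}
\psi_x(s)\le\frac{s^2}2\,g(sL)\,x\big(\nu(x)+4e^{-L}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The case $x\le L$.} If $N=0$, then $\xi\le x\le L$. So on the event $\{\xi>L\}$ we have
$L<\xi\le(N-x)/e$. This implies $N>eL>8$ and $\xi\le L+(N-x-eL)$. Therefore
\[
\E\big[e^\xi\mathbf 1_{\{\xi>L\}}\big]\le\tfrac18e^{(1-e)L}\,\E\big[Ne^{N-x}\big]
=\tfrac e8\,x\,e^{(1-e)L+(e-2)x}\le\tfrac12xe^{-L},
\]
which is \eqref{eq:excess}. Since $\xi$ is centered, $\psi_x(s)\le\E\phi(s\xi)$. On $\{\xi\le L\}$ we
have $\phi(s\xi)\le\frac12s^2\xi^2g(sL)$, and on $\{\xi>L\}$ we have $\phi(s\xi)\le s^2e^\xi$. This
proves \eqref{eq:upbin}.

\emph{The case $x>L$.} Use $\ln(1+y)\le y$ and $\tau\ge1+s\beta$ in \eqref{eq:psi} to get
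\[
\psi_x(s)\le x\phi(s\beta)+p\sum_{k\ge2}\frac{(sx)^k}{k!}\big((1-\beta)^k-(-\beta)^k\big).
\]
The last factor equals $1-2\beta$ for $k=2$, and is at most $1-2\beta+2\beta^2\le1$ for $k\ge3$. With
$\nu'=\beta^2+xp(1-2\beta)=\nu+xp^2$, it follows that
\begin{align*}
\frac{2\psi_x(s)}{s^2x}
&\le\nu'+\beta^2\big(g(s\beta)-1\big)+xp(1-2\beta+2\beta^2)\big(g(sx)-1\big)\\
&\le\nu'g(sL)+xp\big(g(sx)-g(sL)\big).
\end{align*}
The second line uses $2xp\le\frac12$ and $g(s\beta)-1\le\frac12(g(sL)-1)$, which holds by convexity.
Put $y=x-L$. Then $g(sx)-g(sL)\le g(sL)(e^{sy}-1)\le g(sL)\,sy\,e^{y/2}$, and
\[
xp\,sy\,e^{y/2}\le e^{-L}\Big(3y+\frac{y^2}2\Big)e^{-y/2}\le e^{-L}\Big(\frac6e+\frac8{e^2}\Big)<3.3\,e^{-L}.
\]
Since $xp^2\le0.15\,e^{-L}$, we obtain \eqref{eq:upbin}.
\end{proof}

\begin{lemma}\label{lem:lowbin}\textbf{\upshape[Lower Single-Bin Bound]}
For $x>0$ and $0<s\le\frac23$,
\[
\psi_x(-s)\le\frac{s^2x\nu(x)}{2(1-s/3)} .
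\]
\end{lemma}

\begin{proof}
\emph{The case $x\le3$.} Considering $N=0$ and $N\ge1$ separately gives
$-\xi\le xe^{-x}+\max\{x-1,0\}/e$. The right side increases on $[0,3]$ and is less than $1$ at $x=3$.
Hence $\psi_x(-s)\le\E\phi(-s\xi)\le\frac12s^2x\nu\,g(s)$, which suffices.

\emph{The case $x>3$.} Define $b$ by $e^{-s\beta}=1-sb$, so that $0<\beta-s\beta^2/2\le b\le\beta$. Put
$d=1-2b$ and $G(y)=e^{by}-e^{-(1-b)y}$. Then $d\ge1-2/e>4p$, and \eqref{eq:psi} reads
\[
\psi_x(-s)=x\phi(-s\beta)+psx+\ln\big(1-pG(sx)\big).
\]
By Jensen's inequality, $G'(y)=be^{by}+(1-b)e^{-(1-b)y}\ge e^{-dy}$. Thus $G$ is increasing and
$G(y)\ge ye^{-dy}$ for $y\ge0$. For $0\le y\le sx$ we have $0\le pG(y)<1$, and
\[
\frac{G'(y)}{1-pG(y)}\ge G'(y)\big(1+pG(y)\big)\ge e^{-dy}+pye^{-2dy}\ge1-(d-p)y .
\]
The last step holds because
\[
\phi(-dy)=\int_0^{dy}(1-e^{-a})\,\mathrm da\ge\frac{dy}2(1-e^{-dy})\ge\frac{dy}4(1-e^{-2dy})\ge py(1-e^{-2dy}).
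\]
Integrating over $[0,sx]$ gives $\ln(1-pG(sx))\le-psx+\frac12p(d-p)s^2x^2$. Since
$\phi(-s\beta)\le\frac12s^2\beta^2$,
\[
\psi_x(-s)\le\frac{s^2x}2\big(\beta^2+xp(1-2b-p)\big)\le\frac{s^2x}2\big(\nu+s\beta^2xp\big).
\]
Finally, $1-2\beta-p>0$, so $\nu\ge\beta^2$ by \eqref{eq:nu}. The last bracket is therefore at most
$\nu(1+0.15s)\le\nu/(1-s/3)$.
\end{proof}

\section{PROOF OF THE MAIN RESULTS}\label{sec:proofs}

The comparisons above shift the mean and the variance of $Z$ by bounded amounts. When the target
exponent exceeds $5/4$, the linear term absorbs these shifts. Otherwise Cantelli's inequality is enough.

Let $K=4+\frac23\ln(1/\eps)$ for Theorem~\ref{thm:upper} and $K=3$ for Theorem~\ref{thm:lower}. We may
assume $V>0$. With the appropriate sign, we must show that $\PP(\pm Z\ge t)\le e^{-r}$, where
\[
r=\frac{t^2}{2V+Kt}.
\]
If $r\le\frac54$, then $e^r\le1+2r$ by convexity, since $e^{5/4}<\frac72$. Cantelli's inequality then
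gives $\PP(\pm Z\ge t)\le(1+2r)^{-1}\le e^{-r}$.

Assume now that $r>\frac54$. Then $n>t\ge Kr>\frac{15}4$, so $n\ge4$. Set $s=2r/t$. Then
\begin{equation}\label{eq:s}
s\le\frac2K,\qquad\frac{s^2V}2=r\Big(1-\frac{Ks}2\Big),\qquad\frac{s^2t}2=rs .
\end{equation}
Since $st=2r$, Markov's inequality reduces the task to showing that $\ln\E e^{\pm sZ}\le r$.

\subsection{Proof of Theorem~\ref{thm:upper}: Upper Deviation Bound}

Take $L=3+\ln(1/\eps)$, so that $K=2+2L/3$. Then $s\le\frac12$, $sL<3$ and $4ne^{-L}=4e^{-3}t\le t/5$.
Lemmas~\ref{lem:var}, \ref{lem:upcomp} and~\ref{lem:upbin} give
\[
\ln\E e^{sZ}\le\frac se+\frac{s^2(V+2+t/5)}{2(1-sL/3)} .
\]
By \eqref{eq:s} and $r>\frac54$,
\[
\frac{s^2}2\Big(V+2+\frac t5\Big)=r\Big(1-\frac{sL}3\Big)-s\Big(\frac{4r}5-s\Big)
\le r\Big(1-\frac{sL}3\Big)-\frac s2 .
\]
Hence $\ln\E e^{sZ}\le r+s/e-s/2\le r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: Lower Deviation Bound}

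Here $K=3$, so $s\le\frac23$. Lemmas~\ref{lem:var}, \ref{lem:lowcomp} and~\ref{lem:lowbin}, followed by
\eqref{eq:s}, give
\begin{align*}
\ln\E e^{-sZ}&\le\frac{s^2(V+2)}{2(1-s/3)}+\frac43\Big(\frac se+\frac{s^2}2\Big)\\
&=r-\frac s{1-s/3}\left\{\frac{7r}6-\Big[s+\frac43\Big(\frac1e+\frac s2\Big)\Big(1-\frac s3\Big)\Big]\right\}.
\end{align*}
The expression in square brackets increases on $[0,\frac23]$ and is less than $1.4$ at $s=\frac23$.
Since $7r/6>35/24>1.4$, we get $\ln\E e^{-sZ}\le r$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}: Exactness of the Exponent}

We prove the statement for $S$ and transfer it to $Z$ by a coupling. \citet{Gao} used this two-step
scheme for the error of Good's coverage estimator.

Put $R=t^2/V$ and $L=3\ln(e/\eps)\ge3$. The hypotheses say that $R\to\infty$ and $tL/V\to0$. Hence
$R=o(t)$, and so $R=o(n)$. Also $V=R(V/t)^2\to\infty$, so $\bar V\sim V$ by Lemma~\ref{lem:var}.

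\emph{Step 1: the tails of $S$.} Fix a real $\lambda\ne0$ and put $s=\lambda t/V$, so that $sL\to0$. We
claim that, uniformly in $x>0$,
\begin{equation}\label{eq:taylor}
\psi_x(s)=(1+o(1))\tfrac12s^2x\nu(x)+O\big(s^2xe^{-L/2}\big).
\end{equation}
Let $x\le L$. Then $\xi_x\ge-(1+x)/e\ge-L$. On $\{\xi_x\le L\}$ we therefore have
$\phi(s\xi_x)=(1+o(1))s^2\xi_x^2/2$ uniformly. On $\{\xi_x>L\}$, both $\phi(s\xi_x)$ and $s^2\xi_x^2/2$
lie in $[0,s^2e^{\xi_x}]$. By \eqref{eq:excess}, $\E\phi(s\xi_x)$ has the form of the right side of
\eqref{eq:taylor}. Since $\nu\le1$, it is $O(s^2L)=o(1)$. So $\psi_x(s)=\ln(1+\E\phi(s\xi_x))$ has the
same form.

Let $x>L$. For large $n$ we have $|e^{s\beta}-1|\le|s|\le0.1$, and expanding \eqref{eq:psi} gives
$\psi_x(s)=x\phi(s\beta)+O(s^2x^2e^{-0.8x})$. Since $\nu(x)=\beta^2+O(xe^{-x})$, this proves
\eqref{eq:taylor}.

Sum \eqref{eq:taylor} over the bins and use $ne^{-L/2}\le t=o(V)$. We get
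$\psi(\lambda t/V)/R\to\lambda^2/2$. The G\"artner--Ellis theorem, applied to $S/t$, gives
\begin{equation}\label{eq:mdpS}
R^{-1}\ln\PP(\pm S\ge at)\to-a^2/2\qquad(a>0).
\end{equation}

\emph{Step 2: the coupling.} Extend the sample to an infinite sequence, and let $Y^{(m)}$ be the missing
mass after $m$ draws. Let $N$ be an independent Poisson variable with mean $n$. The bin counts after $N$
draws are independent Poisson variables with means $x_i$. Constructing $S$ from these counts and using
\eqref{eq:e1}, we have
\begin{equation}\label{eq:couple}
\big|S-Z-n(Y^{(N)}-Y^{(n)})-\beta(N-n)\big|\le1/e .
\end{equation}
For large $n$, the event $|N-n|>3\sqrt{nR}$ has probability at most $2e^{-3R}$. Condition on a value of
$N$ with $k=|N-n|\le3\sqrt{nR}$, and put $m=\min\{N,n\}$. Then $m\ge0.9n$ for large $n$. All estimates
below are uniform in the value of $N$.

Let $\Delta=n(Y^{(m)}-Y^{(m+k)})$. This is the sum of $x_i$ over the bins first seen in draws
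$m+1,\dots,m+k$. Bin $i$ is one of them with probability
\[
\pi_i=\sum_{j=m}^{m+k-1}w_i(1-w_i)^j\le kw_ie^{-0.9x_i}.
\]
For each $j$ in this sum, $|(1-w_i)^j-q_i|\le kw_ie^{-0.9x_i}$. With \eqref{eq:e1}, this gives
$x_i|(1-w_i)^j-e^{-x_i}|=O(k/n)$. Consequently
\begin{equation}\label{eq:meanD}
\E\Delta=k\beta+O(k^2/n)=k\beta+O(R)=k\beta+o(t).
\end{equation}

Apply negative association to the last $k$ draws given the first $m$, and then to the first $m$ draws.
For every real $\theta$ we obtain $\E e^{\theta\Delta}\le\prod_i(1+\pi_i(e^{\theta x_i}-1))$; infinite
products are covered by bounded convergence. For $|\theta|\le0.1$ it follows that
\[
\ln\E e^{\theta(\Delta-\E\Delta)}\le\sum_i\pi_i\phi(\theta x_i)\le k\theta^2\sum_iw_ix_i^2e^{-0.8x_i}
\le k\theta^2\Big(\sum_iw_ix_i^4e^{-1.6x_i}\Big)^{1/2}.
\]
By the second form of \eqref{eq:nu}, $\nu(x)$ is at least an absolute constant times
$xe^{-x}\min\{x^2,1\}$. Hence $x^4e^{-1.6x}=O(\nu(x))$, and the right side above is
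$O(k\theta^2\sqrt{\bar V/n})=O(\theta^2t)$.

Fix $\eta\in(0,1)$. Markov's inequality with a small fixed $|\theta|$ gives
$\PP(|\Delta-\E\Delta|\ge\eta t/2)\le2e^{-c_\eta t}$ for some $c_\eta>0$. By \eqref{eq:couple} and
\eqref{eq:meanD}, $|S-Z|\le|\Delta-\E\Delta|+o(t)$. Since $R=o(t)$, we conclude that
$\PP(|S-Z|>\eta t)\le4e^{-3R}$ for large $n$. Therefore
\[
\PP\big(\pm S\ge(1+\eta)t\big)-4e^{-3R}\le\PP(\pm Z\ge t)\le\PP\big(\pm S\ge(1-\eta)t\big)+4e^{-3R}.
\]
Apply \eqref{eq:mdpS} and let $\eta\to0$. \qed

\subsection{Proof of the Corollaries}

Corollary~\ref{cor:free} follows from the second bound in \eqref{eq:varbounds}.

For Corollary~\ref{cor:linear}, insert $n\sigma^2\le\eps\ln(e/\eps)$ in Theorems~\ref{thm:upper}
and~\ref{thm:lower}, and compare with \eqref{eq:ceps}. If $\mu\le\eps$, this hypothesis follows from the
first bound in \eqref{eq:varbounds}, because $y\ln(e/y)$ increases on $(0,1]$.

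For Corollary~\ref{cor:false}, note that $1/c(\eps)=O(\ln(e/\eps))$ on $(0,1)$. Under the hypotheses of
Theorem~\ref{thm:exact}, the true exponent is thus $(1+o(1))\eps^2/(2\sigma^2)=o(c(\eps)n\eps)$. In
particular $c(\eps)n\to\infty$, so the side condition $n\ge\lceil\gamma\rceil-1$ holds eventually. For the
uniform distribution on $n$ bins, Lemma~\ref{lem:var} gives $n\sigma^2\to e^{-1}-2e^{-2}>0$. Hence
$\eps=n^{-1/4}$ satisfies the hypotheses. In this example the true exponent has order $n^{1/2}$, whereas
the exponent in \eqref{eq:KH} has order $n^{3/4}/\ln n$. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}: Optimality of the Constants}

Theorem~\ref{thm:exact}, applied to the last example, shows that $A\ge2$ for either tail.

\emph{Upper tail.} Fix $\omega>0$ with $a\omega<1$. Let $x$ be a large integer, take the uniform
distribution on $B$ bins, and let $n=xB$. Put
\[
p=e^{-x},\qquad s=\omega/x,\qquad u=e^\omega-1,\qquad\alpha=up<1 .
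\]
We let $B\to\infty$ first and $x\to\infty$ afterwards. Keep only the sets of size $\lfloor\alpha B\rfloor$
in \eqref{eq:expand}. Stirling's formula and $\mu\le p$ give
\begin{align}
\liminf_{B\to\infty}\frac1B\ln\E e^{sZ}
&\ge-\omega p+\alpha\ln\frac u\alpha-(1-\alpha)\ln(1-\alpha)+x\ln(1-\alpha)\nonumber\\
&=p\big(\phi(\omega)+o(1)\big)\qquad(x\to\infty).\label{eq:mgflow}
\end{align}

In the other direction, $n\sigma^2\le n\sigma_{\rm ind}^2\le xp$. Writing $\eps=\eta p$, we also have
$\eps\ln(1/\eps)\le p(\eta x+1)$. With $A_x=A+a/x$ and $a_x=a+C/x$, the assumed bound therefore gives
\[
e^{ns\eps}\,\PP(Y-\mu\ge\eps)\le\exp\Big(Bp\Big[\omega\eta-\frac{\eta^2}{A_x+a_x\eta}\Big]\Big).
\]
For large $x$ we have $a_x\omega<1$, and the maximum of the square bracket over $\eta\ge0$ is
$H_x=A_x\omega^2/(1+\sqrt{1-a_x\omega})^2$. Hence
\[
\E e^{sZ}\le1+\int_0^1ns\,e^{ns\eps}\,\PP(Y-\mu\ge\eps)\,d\eps\le1+\omega B\,e^{BpH_x}.
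\]
Comparing with \eqref{eq:mgflow} and letting $x\to\infty$, we find that
\[
\phi(\omega)\le\frac{A\omega^2}{(1+\sqrt{1-a\omega})^2}\qquad\text{whenever }\omega>0\text{ and }a\omega<1 .
\]
If $a=0$, this fails for large $\omega$. If $A=2$, the two sides are $\omega^2/2+\omega^3/6+O(\omega^4)$
and $\omega^2/2+a\omega^3/4+O(\omega^4)$ as $\omega\to0$, so $a\ge\frac23$.

\emph{Lower tail.} Suppose that $a=C=0$. Take $n=1$, one bin of mass $\delta=2/B$ and $B-2$ bins of mass
$1/B$. Then $Y$ takes two values, and the smaller one has probability $\delta$. Its distance $\eps$ from
the mean satisfies $\eps^2/\sigma^2=(1-\delta)/\delta$. The assumed bound becomes
$\delta\le\exp(-(1-\delta)/(A\delta))$, which fails for large $B$. \qed

\section{CONCLUSIONS}\label{sec:concl}

The missing mass of every discrete distribution satisfies Bernstein's inequality with its true variance.
The scale is of order $1/n$ in the lower tail. In the upper tail it carries a factor $\ln(1/\eps)$, whose
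optimal coefficient is $\frac23$. Corollaries~\ref{cor:linear} and~\ref{cor:false} show that the validity
of the exponent of \citet{KH} is governed by the ratio of $n\sigma^2$ to $\eps\ln(e/\eps)$.

Among distribution-dependent results, the closest are those of \citet{BBO} and \citet{Sk20}. Their
variance factors are at least $\sigma_{\rm ind}^2$. In the range of Theorem~\ref{thm:exact}, our exponent
is therefore larger by a factor of at least $(1-o(1))\sigma_{\rm ind}^2/\sigma^2$, and no further
first-order gain is possible. For the uniform distribution on $B$ bins with $n/B\to x\in(0,\infty)$,
Lemma~\ref{lem:var} gives
\[
\frac{\sigma_{\rm ind}^2}{\sigma^2}\to\Big(1-\frac x{e^x-1}\Big)^{-1}.
\]
This is about $2.39$ at $x=1$, and it grows like $2/x$ as $x\to0$. When the linear term dominates our
denominator, the earlier bounds can be the better ones for particular distributions.

Among distribution-free results, we compare with the exponents $n\eps^2$ of \citet{MO} and
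$1.92\,n\eps^2$ of \citet{BK}. For $n\ge100$, Corollary~\ref{cor:free} improves the upper deviation bound
for all $\eps\le0.11$ and the lower deviation bound for all $\eps\le0.05$. These intervals contain the
ranges $\eps<0.045$ and $\eps<0.021$ for which \citet{KH} announced an improvement. For small enough $\eps$
and large enough $n$, both of our exponents exceed $3.07\,n\eps^2$.

We do not claim that the constants $4$ and $3$ in the linear terms are optimal, and we leave their best
values open.

\end{document}
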